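# Globally Consistent Data Fusion Is Summation: A Pitman–Koopman–Darmois Theorem for Finite Summaries, and the Optimal Summary Size for Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized Gaussian process (GP) fusion, $K$ sensors add up local summaries of size $\Theta(|U|^2)$, where $U$ is a support set. Addition makes the result independent of how the summaries are routed and merged. This paper proves a converse for general statistical models with overlapping likelihoods. Suppose that a fusion scheme uses $B$-bit messages and that its result does not depend on the merging order. With polynomially many sensors, it then conveys at most $B+1$ fixed features of each sensor's data. If it treats the sensors symmetrically, it is no more informative than a sum of $\mathcal O(B/\log K)$ features. This is a Pitman–Koopman–Darmois theorem that needs neither exact sufficiency nor continuity of the statistic.

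For GPs, we deduce that the quadratic summary is optimal. On an explicit road network, no subquadratic summary improves on a linear-size one, whose error exceeds that of the full GP by a factor that grows with the signal-to-noise ratio. Order independence is the sole cause: once the result may depend on the merging order, $\tilde{\mathcal O}(|U|)$ bits come within a factor $1+\varepsilon$ of the full GP for arbitrary paths.

## 1 Introduction

A large fleet of traffic probes must combine its observations as they travel through a communication network. The D²FAS algorithm of Chen *et al.* (2012) does so by reducing each sensor's data to a vector and a matrix indexed by a support set $U$. The global summary is their sum. It can therefore be formed in a MapReduce system or by consensus among neighbors, and every route leads to the same result. This global consistency lets the sensors plan their walks from a common model. The price is a summary of $\Theta(|U|^2)$ numbers.

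Could a cleverer merging rule be globally consistent, equally accurate, and smaller? Three lines of work bear on the question.

**Sufficient statistics.** Darmois (1935), Koopman (1936) and Pitman (1936) showed that, among models with a fixed support, only exponential families have sufficient statistics of bounded dimension. The theorem needs exact sufficiency and a regular statistic (Hipp, 1974). Its discrete and semigroup versions also need exact sufficiency (Denny, 1972; Lauritzen, 1988). A digital summary is discontinuous and only approximately sufficient. In that setting the usual conclusion fails, because $\mathcal O(\log K)$ bits per parameter suffice in general regular models (Hayashi and Tan, 2018). We show that order independence restores the conclusion.

**Mergeable summaries.** Sums of features underlie the method of moments (Hansen, 1982), learning in MapReduce (Chu *et al.*, 2007) and polynomial approximate sufficient statistics (Huggins *et al.*, 2017). Many other merging rules exist (Feldman *et al.*, 2010; Agarwal *et al.*, 2013). Streaming algorithms that support deletions can be converted into linear sketches (Li *et al.*, 2014; Hosseini *et al.*, 2019). Those results are the closest in spirit to ours, but they rely on cancelling updates and on correctness for adversarial inputs. Sensor data have no deletions, and accuracy is required only under the model. For cardinality estimation, giving up mergeability is known to save constant factors (Pettie *et al.*, 2021).

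**Communication lower bounds.** Quadratic lower bounds are known for distributed quadratic optimization and regression (Arjevani and Shamir, 2015; Vempala *et al.*, 2020). They give each party a private dense matrix. In traffic sensing the map and the kernel are public, so a location costs only $\log|V|$ bits for a set $V$ of road segments. Bounds that limit the bits sent per sensor (Duchi *et al.*, 2014; Barnes *et al.*, 2020) do not apply either, since a sensor's entire record may be far shorter than a summary.

The contributions of this paper are:

- Proving that every globally consistent summary is dominated, in Fisher information, by a small fixed set of features per sensor (Section 3);
- Determining up to a constant factor, for each model, the size of the smallest symmetric summary that asymptotically loses no information (Section 3);
- Proving that the summary size of D²FAS is optimal in the worst case, and finding the exact asymptotic error of subquadratic summaries (Section 4);
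- Giving an order-dependent algorithm of nearly linear size that matches the full GP (Section 5).

## 2 Models and Summaries

### 2.1 Gaussian Process with a Support Set

We consider a GP on $V$ that is determined by its noise-free values on a support set of size $m=|U|$. In suitable coordinates, a measurement at segment $s$ is

$$z=f(s)+\xi,\qquad f(s)=\phi_s^\top\theta,\qquad \theta\sim\mathcal N(0,I_m),\quad \xi\sim\mathcal N(0,1). \tag{1}$$

The noises are independent. The vectors $\phi_s$ are public and span $\mathbb R^m$. Up to a change of coordinates, the local summary of Chen *et al.* (2012) for a sensor with data $D_k$ is

$$\dot z^k=\sum_{(s,z)\in D_k}z\,\phi_s,\qquad \dot\Sigma^k=\sum_{(s,z)\in D_k}\phi_s\phi_s^\top. \tag{2}$$

Put $\ddot z=\sum_k\dot z^k$ and $\ddot\Sigma=I+\sum_k\dot\Sigma^k$. The full GP posterior of $\theta$ is $\mathcal N(\ddot\Sigma^{-1}\ddot z,\ddot\Sigma^{-1})$.

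### 2.2 Consistent Summaries

Let $X_k$ be the record of sensor $k$, for example a walk together with its measurements. A record may include a private random seed. Seeds are identically distributed and independent of everything else.

**Definition 1 (Consistent Summary)** *A statistic $T(x_1,\dots,x_K)$ is $B$-consistent if the following holds for every set $I$ of sensors. The possible values of $x_I$ fall into at most $2^B$ measurable classes, and changing $x_I$ within its class never changes $T$. The statistic is symmetric if permuting the records never changes it.*

*Remark.* Suppose that a protocol merges $B$-bit messages along a tree and returns the same final result for every tree. That result is $B$-consistent: choose a tree in which $I$ is a subtree, and classify $x_I$ by the message that leaves it. The definition thus covers modular sums, maxima, hash-based samples, and every commutative and associative merging rule. It permits sensor identities and unlimited computation. Shared randomness can be handled by conditioning on it.

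### 2.3 Information in a Summary

Let the records be independent with law $P_\theta$ and density $p_\theta$, in a smooth model with parameter $\theta\in\Theta\subseteq\mathbb R^m$. A *score at $\theta$* is a function $\ell=\alpha^\top\nabla_\theta\log p_\theta$ with $\alpha\in\mathbb R^m$. It has mean zero.

The Fisher information matrices of one record, of a summary $T$, and of a linear space $\mathcal F$ of features are given by

$$\alpha^\top J(\theta)\alpha=\mathbb E_\theta\ell^2,\qquad \alpha^\top J_T(\theta)\alpha=\mathbb E_\theta\Big(\mathbb E_\theta\Big[\sum_k\ell(X_k)\,\Big|\,T\Big]\Big)^2,\qquad \alpha^\top J_{\mathcal F}(\theta)\alpha=\|\Pi_{\mathcal F}\ell\|_\theta^2.$$

Here $\|\cdot\|_\theta$ and the orthogonal projection $\Pi_{\mathcal F}$ are those of $L^2(P_\theta)$. If $T$ reports $\sum_kv(X_k)$ for each $v$ in a basis of $\mathcal F$, then the Cauchy–Schwarz inequality gives

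$$J_T(\theta)\succeq K\,J_{\mathcal F}(\theta). \tag{3}$$

**Definition 2 (Overlap)** *A set $\Theta_0\subseteq\Theta$ is $(c,\mu)$-overlapping, with $0<c\le1\le\mu$, if some law $P_0$ with density $p_0$ satisfies*

$$p_\theta\ge c\,p_0,\qquad \int p_\theta^2/p_0\le1/c,\qquad \mathbb E_\theta\ell^4\le\mu(\mathbb E_\theta\ell^2)^2<\infty$$

*for every $\theta\in\Theta_0$ and every score $\ell$ at $\theta$.*

This is a quantitative form of the fixed-support hypothesis in the classical theorem.

## 3 Consistent Data Fusion

The next result is a converse to (3).

**Theorem 1 (Consistent Fusion Is Summation)** *There is an absolute constant $C_0$ with the following property. Let $\Theta_0$ be $(c,\mu)$-overlapping, let $B\ge1$ and $\varepsilon\in(0,1)$, and let $K\ge(2\mu B/(c\varepsilon))^{C_0}$. Let $T$ be $B$-consistent.*

**A.** *There are spaces $\mathcal F_1,\dots,\mathcal F_K$ of bounded functions, each of dimension at most $r=\lfloor B\rfloor+1$, such that*

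$$J_T(\theta)\preceq\sum_{k=1}^KJ_{\mathcal F_k}(\theta)+\varepsilon KJ(\theta)\qquad\text{for all }\theta\in\Theta_0. \tag{4}$$

**B.** *If $T$ is symmetric, then (4) holds with a single space $\mathcal F_k=\mathcal F$ of dimension at most $r=\lfloor8B/\log_2K\rfloor+1$.*

*The features do not depend on $\theta$ or on the private seeds.*

The proof is in Appendix A.

*Remark* 1. For a single $\theta$, the $m$ coordinate scores are perfect features. The content of the theorem is that the same features must serve every $\theta$, so a consistent summary cannot adapt what it records to the phenomenon it observes. The dimension bound does not involve $c$, $\mu$ or $\varepsilon$.

*Remark* 2. The proof has three ingredients. First, a short summary barely reacts to a typical record, so the effects of a few records are additive to second order. Second, if a few sensors have more than $2^B$ configurations, then two configurations have the same summary, which gives a linear relation among those effects. Third, this relation does not depend on $\theta$, which forces low rank.

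**Corollary 1 (Size of a Lossless Summary)** *Suppose that every finite subset of $\Theta$ is overlapping for some constants. Let $d^*\in\{1,2,\dots,\infty\}$ be the dimension of the span of all scores at all parameters. Call a sequence of symmetric $B_K$-consistent summaries efficient if $J_T(\theta)/K\to J(\theta)$ for every $\theta$. Then every efficient sequence satisfies*

$$\liminf_{K\to\infty}B_K/\log_2K\ge(d^*-1)/8.$$

*If $d^*<\infty$, then some efficient sequence has $B_K\le(3+o(1))\,d^*\log_2K$.*

The proof is in Appendix B.

*Remark* 1. A finite-dimensional span of scores is what characterizes a (possibly curved) exponential family. Only such models can be fused consistently and efficiently with $\mathcal O(\log K)$ bits by a symmetric rule.

*Remark* 2. Let each sensor take one measurement (1) at a random segment, with every segment having positive probability. The scores span the functions $z[\phi_s]_i$ and $[\phi_s]_i[\phi_s]_j$. Hence

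$$d^*=m+\operatorname{rank}\big[(\phi_s^\top\phi_{s'})^2\big]_{s,s'\in V}.$$

For every kernel, the cost of consistency is therefore the rank of the *squared* kernel. This lies between $m$ and $m(m+1)/2$.

*Remark* 3. Other likelihoods can cost much more. Let a sensor report congestion with probability $1/(1+e^{-\phi_s\theta})$, where $m=1$ and the $\phi_s$ are distinct and positive. The functions $\theta\mapsto\tanh(\phi_s\theta/2)$ are linearly independent, as their poles nearest the origin show. So $d^*\ge|V|$, and an efficient consistent summary for one parameter is as large as a table of the whole network.

## 4 Consistent Data Fusion for Gaussian Processes

Corollary 1 concerns vanishing loss as $K\to\infty$. We now allow a constant-factor loss and polynomially many sensors.

**Definition 3 (Junction Network)** *There are $m$ junctions. Each pair $i<j$ is joined by two segments $s=(i,j,\pm)$, with $f(s)=a(\theta_i\pm\theta_j)$ for a signal strength $a>0$. Each sensor takes one measurement (1) at an independent uniformly random segment. The risk of a predictor $\hat f$ is*

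$$\mathcal R=|V|^{-1}\sum_{s\in V}\mathbb E\big(\hat f(s)-f(s)\big)^2.$$

**Theorem 2 (Optimal Summary Size)** *There is an absolute constant $C_1$ with the following property. For all $a,\varepsilon>0$ there exist $\beta>0$ and $m_0$ such that, whenever $m\ge m_0$ and $K\ge m^{C_1}$:*

**A.** *Every predictor computed from a $B$-consistent summary with $B\le\beta m^2$ has*

$$\mathcal R\ge(1+a^2-\varepsilon)\,m/K.$$

*For symmetric summaries, this holds up to $B\le\beta m^2\log_2K$.*

**B.** *The full GP has $\mathcal R\le(1+\varepsilon)m/K$. So does the sum of the summaries (2), rounded to $\mathcal O(m^2\log K)$ bits.*

**C.** *A symmetric $\mathcal O(m\log K)$-consistent summary achieves $\mathcal R\le(1+a^2+\varepsilon)m/K$.*

The proof is in Appendix C.

*Remark.* For large $m$, enlarging a symmetric summary from $\mathcal O(m\log K)$ bits to $o(m^2\log K)$ bits gains nothing. Throughout this range the best risk is $1+a^2$ times that of the full GP, and $a$ can be arbitrarily large. Among symmetric consistent summaries, the D²FAS summary has optimal bit length up to a constant factor.

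## 5 Order-Dependent Data Fusion

We now let the result depend on the merging tree. The algorithm combines three known tools:

- dividing the prior among the sensors (Scott *et al.*, 2016);
- spectral sparsification (Batson *et al.*, 2012);
- merging pieces of equal size (Bentley and Saxe, 1980).

Calandriello *et al.* (2017) merge kernel dictionaries in a related way.

**Definition 4 (Piece)** *A piece consists of a sensor count $\kappa$, a vector $t\in\mathbb R^m$, and a list of segments with weights $w_s\ge0$. Its precision matrix is $A=(\kappa/K)I+\sum_sw_s\phi_s\phi_s^\top$.*

- *To combine two pieces, add their counts and weights, and set $t=(A_1+A_2)^{-1}(A_1t_1+A_2t_2)$.*
- *To reduce a piece, round $t$ and replace the list by one with $\mathcal O(m/\delta^2)$ segments whose precision matrix $A'$ satisfies $(1-\delta)A\preceq A'\preceq A$.*

**Algorithm 1**, with $\delta=\varepsilon/(8+8\log_2K)$:

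1. Sensor $k$ forms the piece with $\kappa=1$, $A=I/K+\dot\Sigma^k$ and $t=A^{-1}\dot z^k$. It reduces this piece.
2. A message is a collection of pieces. To merge two messages, pool their pieces. While two pieces have equal counts, combine them and reduce the result.
3. At the root, combine all remaining pieces. Report $\hat\theta=t$ and $\hat\Sigma=(1+\varepsilon/8)^2A^{-1}$.

**Theorem 3 (Nearly Linear Summaries)** *In model (1), let $\|\phi_s\|^2\le\gamma$ for all $s$. Let $K\ge2$ sensors take $n$ measurements in total along arbitrary fixed paths. For every $\varepsilon\in(0,1)$ and every merging tree,*

$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\preceq\hat\Sigma\preceq(1+\varepsilon)\ddot\Sigma^{-1}.$$

*Each step takes polynomial time. If $\mathbf z$ is the vector of all measurements, each message has*

$$\mathcal O\Big(\varepsilon^{-2}\,m\,\log^3K\cdot\log\frac{|V|\,nK(1+\gamma)(1+\|\mathbf z\|)}{\varepsilon}\Big)\ \text{bits}.$$

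The proof is in Appendix D.

*Remark.* On the junction network with $K$ polynomial in $m$, Algorithm 1 matches the full GP on every tree with $m\,\mathrm{polylog}\,m$ bits. Requiring all trees to give the *same* answer raises the cost to $\Omega(m^2)$ bits.

## 6 Conclusion

This paper shows that the summation form of decentralized data fusion is forced by global consistency. A symmetric consistent summary is statistically no better than a sum of a few features. For GPs this makes the quadratic summary of D²FAS optimal, while a nearly linear summary exists if the result may depend on the route.

The lower bounds concern one pass over independent records and exact agreement between merging orders. The exponents $C_0$ and $C_1$ are large, and we have not optimized them. It remains open how few sensors suffice, and what happens when different merging orders need only agree with high probability.

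## Appendix A: Proof of Theorem 1

Let $R=2$ in case A and $R=\lceil K^{1/8}\rceil$ in case B. In both cases $R^r>2^B$. Put

$$n=r(R-1),\quad q=\frac c{2n},\quad \eta=\frac{\varepsilon^4}{2592\mu},\quad L^2=\frac{18\mu}\varepsilon,\quad \tau^2=\frac{16nB}{c^2\eta^2K},\quad \zeta=4rn^2\tau^2.$$

For $K\ge256$ we have $r\le B+1$ and $n\le rK^{1/8}$. Hence $\zeta\sqrt K\le64(B+1)^5/(c^2\eta^2K^{1/8})$. A large enough $C_0$ therefore ensures

$$n\le K,\qquad r\le\eta K,\qquad 4L\zeta\sqrt K\le\varepsilon/3. \tag{5}$$

Call $x_I$ and $x_I'$ equivalent if $T(x_I,\cdot)=T(x'_I,\cdot)$, and let $M_I(x_I)$ be the equivalence class of $x_I$. Each such class is a union of classes from Definition 1. So $M_I$ is measurable and takes at most $2^B$ values. For disjoint $I$ and $I'$, changing one block at a time shows that $T$ depends on $(x_I,x_{I'})$ only through $(M_I,M_{I'})$.

In case B, the equivalence is invariant under permutations. The objects $d_k$, $A_k$ and $u_k^w$ defined below then do not depend on $k$.

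**Step 1: A typical record is barely visible.** We hide one record among records drawn from the common component $P_0$. A similar decomposition gives the privacy blanket of Balle *et al.* (2019).

For a signed measure $E$ on records and a set $H\not\ni k$, let $Q_{k,H}E$ be the image of $E\otimes P_0^{H}$ under $M_{H\cup\{k\}}$. Define the seminorm

$$\|E\|_{(k)}^2=\mathbb E_H\|Q_{k,H}E\|_1^2,$$

where $H$ contains each sensor other than $k$ independently with probability $q$. Write $\delta_x$ for the point mass at $x$, and put

$$d_k(x)=\|\delta_x-P_0\|_{(k)},\qquad \bar d_k^{\,2}=\int d_k^2\,dP_0.$$

Fix a set $G$ of sensors and give them independent records from $P_0$. Independence gives $\sum_{k\in G}\mathbb I(X_k;M_G)\le\mathbb I(X_G;M_G)\le B$, where $\mathbb I$ is mutual information in nats. Pinsker's inequality then yields

$$\sum_{k\in G}\int\|Q_{k,G\setminus\{k\}}(\delta_x-P_0)\|_1^2\,dP_0(x)\le2B.$$

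Average over a set $G$ that contains each sensor independently with probability $q$. This gives

$$\sum_k\bar d_k^{\,2}\le2B/q. \tag{6}$$

For $\theta\in\Theta_0$, the Cauchy–Schwarz inequality gives $\mathbb E_\theta d_k\le\bar d_k/\sqrt c$. Define

$$A_k=\{x:\ d_k(x)+\bar d_k/\sqrt c\le\tau\},$$

which does not depend on $\theta$. The triangle inequality gives the first bound below. Markov's inequality and (6) give the second:

$$\|\delta_x-P_\theta\|_{(k)}\le\tau\ \text{ for }x\in A_k,\qquad \frac1K\sum_kP_\theta(A_k^c)\le\frac2{\tau\sqrt c}\sqrt{\frac{2B}{qK}}=\eta. \tag{7}$$

**Step 2: The effects of a few records are additive.** A *test* is a pair $w=(\theta,h)$, where $\theta\in\Theta_0$ and $h$ is a function of $T$ with $|h|\le1$. Put

$$u_k^w(x)=\mathbb E_\theta[h\mid X_k=x]-\mathbb E_\theta h.$$

We claim that if $|I|\le n$ and $x_k\in A_k$ for every $k\in I$, then

$$\Big|\mathbb E_\theta[h\mid X_I=x_I]-\mathbb E_\theta h-\sum_{k\in I}u_k^w(x_k)\Big|\le n^2\tau^2. \tag{8}$$

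Write $\delta_{x_k}=P_\theta+E_k$ and expand the product over $k\in I$. The terms with at most one factor $E_k$ give the quantities subtracted in (8). Group the other terms by the first two indices $i<j$ at which a factor $E$ is chosen. Each group sums to

$$\int h\;d\big(E_i\otimes E_j\otimes\pi\otimes P_\theta^{I^c}\big), \tag{9}$$

where $\pi$ is a probability measure on the records of $I\setminus\{i,j\}$.

Since $2q\le c$, we can write $P_\theta=qP_0+qP_0+(1-2q)P'$ for some law $P'$. Generate the records outside $I$ from this mixture. Let $H_1$ and $H_2$ be the sets of sensors that use its first and second components.

Condition on $H_1$, $H_2$, and all records outside $H_1\cup H_2\cup\{i,j\}$. Then $h$ is a function of $M_{H_1\cup\{i\}}$ and $M_{H_2\cup\{j\}}$. So (9) has absolute value at most

$$\mathbb E\big[\|Q_{i,H_1}E_i\|_1\,\|Q_{j,H_2}E_j\|_1\big].$$

The set $H_1$ is distributed as the set $H$ in the definition of $\|\cdot\|_{(i)}$, conditioned on avoiding $I$. That event has probability at least $1-nq\ge1/2$. By (7), $\mathbb E\|Q_{i,H_1}E_i\|_1^2\le2\tau^2$, and the same holds for $j$ and $H_2$. Hence (9) is at most $2\tau^2$ in absolute value. There are at most $n^2/2$ groups, which proves (8).

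**Step 3: Collisions give linear relations.** Fix a point $x_k^*$ in each nonempty $A_k$, using the same point for all $k$ in case B. A *column* is a pair $y=(k,x)$ with $x\in A_k$. Define

$$\Phi(w,y)=u_k^w(x)-u_k^w(x_k^*).$$

In case A, call a tuple of columns *admissible* if its sensors are distinct. In case B the sensor index plays no role, and every tuple is admissible.

We claim that each admissible tuple $y_1,\dots,y_r$, with $y_i=(k_i,x_i)$, has a nonzero integer vector $b$ such that

$$\Big|\sum_{i=1}^rb_i\Phi(w,y_i)\Big|\le2n^2\tau^2\qquad\text{for all tests }w. \tag{10}$$

Assign disjoint blocks of $R-1$ sensors to the $r$ columns. In case A, block $i$ is the single sensor $k_i$. Let $I$ be the union of the blocks. For $g\in\{0,\dots,R-1\}^r$, give the record $x_i$ to $g_i$ sensors of block $i$, and give all other sensors of $I$ their points $x_k^*$.

Since $R^r>2^B$, two vectors $g\ne g'$ produce the same value of $M_I$. They then produce the same conditional expectation for every test. Subtracting their two instances of (8) proves (10) with $b=g-g'$.

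**Step 4: The relations force low rank.** We use the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). Let $\Delta_t$ be the supremum of $|\det[\Phi(w_j,y_i)]_{j,i\le t}|$ over tests and admissible tuples, with $\Delta_0=1$. It is finite because $|\Phi|\le2$.

Take the largest $t\le r-1$ with $\Delta_t>0$. Choose pivots $w_1,\dots,w_t$ and $y_1,\dots,y_t$ whose determinant has absolute value at least $\Delta_t/2$.

Border the pivot matrix with any test $w$ and any column $y$ that keeps the tuple admissible. By the Schur complement formula, the bordered determinant divided by the pivot determinant equals

$$\Phi(w,y)-\sum_{j=1}^t\lambda_j(w)\Phi(w_j,y), \tag{11}$$

where the coefficients $\lambda_j(w)$ do not depend on $y$.

If $t<r-1$, then $\Delta_{t+1}=0$ and (11) vanishes. If $t=r-1$, take $b$ from (10) and an index $i$ with $b_i\ne0$. Replace column $i$ by the combination of the columns with coefficients $b$. This multiplies the determinant by $b_i$, and $|b_i|\ge1$. Expanding along the new column bounds the bordered determinant by $r\cdot2n^2\tau^2\cdot\Delta_t$. In both cases, (11) has absolute value at most $\zeta$.

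In case A, redefine $A_k$ to be empty for the fewer than $r$ pivot sensors. By (5) and (7), we still have $K^{-1}\sum_kP_\theta(A_k^c)\le2\eta$.

Let $\mathcal F_k$ be spanned by $\mathbf 1_{A_k}$ and the $t$ functions $x\mapsto\Phi(w_j,(k,x))$, extended by zero outside $A_k$. Then $\dim\mathcal F_k\le r$. For every test $w$, the function $u_k^w\mathbf 1_{A_k}$ lies uniformly within $\zeta$ of an element of $\mathcal F_k$.

**Step 5: Fisher information.** Fix $\theta\in\Theta_0$ and a score $\ell$ at $\theta$. We may assume $\|\ell\|_\theta=1$. All norms and expectations in this step are under $P_\theta$. Put

$$S=K^{-1/2}\sum_k\ell(X_k),\qquad \hat S=\mathbb E[S\mid T],\qquad \iota=\mathbb E\hat S^2\le1,\qquad \iota_k=\|\Pi_{\mathcal F_k}\ell\|^2.$$

We must show that $\iota\le\bar\iota+\varepsilon$, where $\bar\iota$ is the average of the $\iota_k$.

Let $h$ be $\hat S$ clipped to $[-L,L]$. Since $\mathbb E\hat S^4\le\mathbb ES^4\le3\mu$,

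$$\mathbb E[hS]=\mathbb E[h\hat S]\ge\iota-3\mu/L^2. \tag{12}$$

Let $u_k=\mathbb E[h\mid X_k]-\mathbb Eh$. These are projections of $h$ onto mutually orthogonal spaces, so $\sum_k\|u_k\|^2\le\mathbb Eh^2\le\iota$. Step 4, applied to the test $(\theta,h/L)$, gives $v_k\in\mathcal F_k$ with $|u_k\mathbf 1_{A_k}-v_k|\le L\zeta$. Therefore

$$\begin{aligned}\langle u_k,\ell\rangle&=\langle u_k,\ell\mathbf 1_{A_k^c}\rangle+\langle v_k,\Pi_{\mathcal F_k}\ell\rangle+\langle u_k\mathbf 1_{A_k}-v_k,\ell\rangle\\&\le\|u_k\|\big(\|\ell\mathbf 1_{A_k^c}\|+\sqrt{\iota_k}\big)+2L\zeta.\end{aligned}$$

Also $\|\ell\mathbf 1_{A_k^c}\|^2\le\sqrt{\mu P_\theta(A_k^c)}$, and the average of this over $k$ is at most $\sqrt{2\mu\eta}$. Summing over $k$ and applying the Cauchy–Schwarz inequality gives

$$\mathbb E[hS]=K^{-1/2}\sum_k\langle u_k,\ell\rangle\le(2\mu\eta)^{1/4}+\sqrt{\iota\bar\iota}+2L\zeta\sqrt K.$$

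Combine this with (12) and $\sqrt{\iota\bar\iota}\le(\iota+\bar\iota)/2$. The result is

$$\iota\le\bar\iota+2(2\mu\eta)^{1/4}+6\mu/L^2+4L\zeta\sqrt K\le\bar\iota+\varepsilon.$$

Finally, average each feature over the private seed. This linear map preserves inner products with scores and does not increase norms. So it can only increase $J_{\mathcal F_k}$. ∎

## Appendix B: Proof of Corollary 1

Suppose that the lower bound fails. Then, along a subsequence, $B_K=\mathcal O(\log K)$ and the dimension in Theorem 1B is at most a fixed integer $r<d^*$.

Choose linearly independent scores $\ell_0,\dots,\ell_r$ at parameters $\theta_0,\dots,\theta_r$. Apply Theorem 1B to this finite set, with $\varepsilon\to0$ slowly. By efficiency, the distance in $L^2(P_{\theta_j})$ from $\ell_j$ to $\mathcal F$ tends to zero for each $j$. Since $p_0\le p_{\theta_j}/c$, the same holds in $L^2(P_0)$.

The laws $P_0$ and $P_{\theta_j}$ have the same null sets, so the $\ell_j$ are linearly independent in $L^2(P_0)$. But $r+1$ fixed independent vectors cannot all be approximated arbitrarily well by $r$-dimensional spaces. This is a contradiction.

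For the upper bound, take a basis of $d^*$ scores. Each lies in every $L^2(P_\theta)$: for a score $\ell$ at $\theta'$, overlap of $\{\theta,\theta'\}$ gives $\mathbb E_\theta\ell^2\le c^{-1}(\mathbb E_{\theta'}\ell^4)^{1/2}$.

Clip each basis function to $[-K,K]$, round it to a multiple of $1/K$, and sum it over the sensors. The partial sums over any set of sensors take at most $(2K^3+1)^{d^*}$ values. The rounded functions converge to the basis in every $L^2(P_\theta)$, so (3) gives efficiency. ∎

## Appendix C: Proof of Theorem 2

Write $N=|V|=m(m-1)$. The coordinate scores are $\ell_i(s,z)=[\phi_s]_i(z-f(s))$, and $J(\theta)=(2a^2/m)I$. Since $\|\phi_s\|^2=2a^2$, the moment condition of Definition 2 holds with $\mu=3m$.

**Part A.** Fix a large $W$ and a small $\varepsilon_1>0$, both chosen at the end. Put $Y_j=\theta_j\mathbf 1\{|\theta_j|>W\}$ and condition on $Y$. The coordinates of $\theta$ remain independent, and $|\theta_j-Y_j|\le W$. Let $\Theta_0$ be the set of parameters with this value of $Y$.

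*Overlap.* On $\Theta_0$ we have $|f(s)-\phi_s^\top Y|\le2aW$ for every $s$. Let $g$ be the standard normal density, and take

$$p_0(s,z)\propto g\big(|z-\phi_s^\top Y|+2aW\big).$$

The integral $\int g(z-t)^2/g(|z|+2aW)\,dz$ is bounded uniformly over $|t|\le2aW$. So there is a constant $c=c(a,W)>0$ with

$$p_\theta\ge cp_0,\qquad \int\frac{p_\theta(s,z)^2}{p_0(s,z)}\,dz\le\frac1{cN}\quad\text{for every }s. \tag{13}$$

Thus $\Theta_0$ is $(c,3m)$-overlapping. With $C_1=5C_0$ and $m$ large, Theorem 1 applies with accuracy $\varepsilon_1$. In both cases it gives feature spaces of dimension $r\le8\beta m^2+1$.

*Information in one feature space.* Let $\mathcal F$ be one of these spaces. Define

$$\hat\ell_i(s,z)=\mathbb E[\ell_i\mid s,z,\theta_i,Y],\qquad \rho_i=(\ell_i-\hat\ell_i)\,p_\theta/p_0.$$

Let $\|\cdot\|_0$ be the norm of $L^2(P_0)$, and let $\Pi_0$ be the projection onto $\mathcal F$ in that space. For $v\in\mathcal F$,

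$$\langle\ell_i,v\rangle_\theta=\langle\hat\ell_i,v\rangle_\theta+\langle\Pi_0\rho_i,v\rangle_0,\qquad \|v\|_0\le c^{-1/2}\|v\|_\theta.$$

It follows that

$$\|\Pi_{\mathcal F}\ell_i\|_\theta^2\le(1+\varepsilon_1)\|\hat\ell_i\|_\theta^2+(1+\varepsilon_1^{-1})\,c^{-1}\|\Pi_0\rho_i\|_0^2. \tag{14}$$

Write $\rho_i=\sum_{j\ne i}\rho_{ij}$, where $\rho_{ij}$ is supported on the two segments that join $i$ and $j$. Let $\mathbf 1_{ij}$ be the indicator of these segments. Given $\theta_i$ and $Y$, the function $\rho_{ij}$ depends only on $\theta_j$, and it has mean zero by Bayes' rule. For different $j$, these functions are therefore conditionally independent and centered.

Also $|\ell_i-\hat\ell_i|\le2a^2W$. So (13) gives $\|\rho_{ij}\|_0^2\le D/N$ with $D=8a^4W^2/c$. For an orthonormal basis $v_1,v_2,\dots$ of $\mathcal F$ in $L^2(P_0)$, the cross terms vanish, and

$$\sum_i\mathbb E\big[\|\Pi_0\rho_i\|_0^2\,\big|\,Y\big]=\sum_l\sum_{i\ne j}\mathbb E\big[\langle\rho_{ij},v_l\rangle_0^2\,\big|\,Y\big]\le\frac DN\sum_l\sum_{i\ne j}\|v_l\mathbf 1_{ij}\|_0^2\le\frac{2Dr}N. \tag{15}$$

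The first term of (14) does not involve $\mathcal F$. Averaging over $Y$ as well,

$$\sum_i\mathbb E\|\hat\ell_i\|_\theta^2=2a^2e_W,\qquad e_W=\mathbb E\big(\mathbb E[\xi\mid a\theta_1+\xi,\,Y_1]\big)^2.$$

As $W\to\infty$, the inner conditional expectation converges almost surely to $\mathbb E[\xi\mid a\theta_1+\xi]$. Its fourth moment is at most $3$. Hence $e_W\to1/(1+a^2)$.

*Risk.* Take traces in (4) and apply (14) and (15):

$$\frac{\mathbb E\operatorname{tr}J_T(\theta)}{2a^2K}\le(1+\varepsilon_1)e_W+\varepsilon_1+(1+\varepsilon_1^{-1})\frac{Dr}{a^2cN}. \tag{16}$$

Choose $W$ and $\varepsilon_1$ first, then $\beta$, then $m_0$. This brings the right side of (16) arbitrarily close to $1/(1+a^2)$.

Given a predictor $\hat f$, let $\hat\theta$ be its least-squares fit by functions of the form $\phi_s^\top\hat\theta$. Then $\mathcal R\ge(2a^2/m)\,\mathbb E\|\hat\theta-\theta\|^2$. For a standard Gaussian prior, the van Trees inequality (Gill and Levit, 1995) states that

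$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{m^2}{m+\mathbb E\operatorname{tr}J_T(\theta)}.$$

Together with (16) and $m/K\to0$, this proves Part A.

**Part B.** The full GP has risk $(2a^2/m)\,\mathbb E\operatorname{tr}\ddot\Sigma^{-1}$. By the matrix Chernoff bound (Tropp, 2012), for $t\in(0,1)$ the least eigenvalue of $\sum_k\dot\Sigma^k$ is below $(1-t)2a^2K/m$ with probability at most $me^{-t^2K/(2m)}$. Since $\ddot\Sigma\succeq I$ always, the risk is at most $(1+o(1))m/K$.

Now clip each measurement to $[-K,K]$ and round it to a multiple of $1/K$. The sum of the summaries (2) is then determined by $N$ counts and $m$ integers, each of $\mathcal O(\log K)$ bits. The perturbation of the measurement vector has expected squared norm $\mathcal O(1/K)$. The posterior mean of $\theta$ is a $\tfrac12$-Lipschitz function of that vector, so the risk changes by $o(m/K)$.

**Part C.** For each junction $i$, record two quantities: the number $n_i$ of measurements on segments that touch $i$, and the sum of $\operatorname{sign}([\phi_s]_i)\,z$ over those measurements.

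Given $\theta$ and $n_i$, the summands are independent. Their mean is $a\theta_i$, and their variance is $1+a^2(m-1)^{-1}\sum_{j\ne i}\theta_j^2$. Estimate $\theta_i$ by their average divided by $a$, or by zero if $n_i=0$.

The count $n_i$ is binomial with mean $2K/m$. So each coordinate has mean squared error $(1+a^2+o(1))\,m/(2a^2K)$, and the risk is $(1+a^2+o(1))m/K$. Rounding as in Part B changes the risk by $o(m/K)$. ∎

## Appendix D: Proof of Theorem 3

**Reduction.** Batson *et al.* (2012) give a deterministic polynomial-time algorithm with the following guarantee. For vectors $v_i\in\mathbb R^m$ and $\delta\in(0,1)$, it finds weights $\omega_i\ge0$, of which $\nu=\mathcal O(m/\delta^2)$ are nonzero, such that

$$(1-\delta/2)\sum_iv_iv_i^\top\preceq\sum_i\omega_iv_iv_i^\top\preceq\sum_iv_iv_i^\top.$$

Apply it to the vectors $\sqrt{w_s}\,\phi_s$ of a piece. Then round each new value $w_s\|\phi_s\|^2$ down to a multiple of $\delta/(2K\nu)$. This rounding loses at most $(\delta/2K)I\preceq(\delta/2)A$, so we obtain the reduction of Definition 4. The weights do not depend on the measured values.

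Each sensor's data passes through at most $1+\log_2K$ reductions. The precision matrix at the root therefore satisfies

$$(1-\varepsilon/8)\ddot\Sigma\preceq A\preceq\ddot\Sigma. \tag{17}$$

**Error.** First ignore the rounding of $t$. Every piece then has $t-\theta=M\theta+e$, where $M$ is a fixed matrix and $e$ is linear in the noise of the piece's own sensors. With $\lambda=\kappa/K$, we claim that

$$C:=\lambda^{-1}MM^\top+\operatorname{cov}(e)\preceq A^{-1}. \tag{18}$$

For an initial piece, $C=A^{-1}(\lambda I+\dot\Sigma^k)A^{-1}=A^{-1}$. A reduction leaves $C$ unchanged and increases $A^{-1}$.

When two pieces are combined, their noises are independent. The Cauchy–Schwarz inequality gives

$$\frac{(A_1M_1+A_2M_2)(A_1M_1+A_2M_2)^\top}{\lambda_1+\lambda_2}\preceq\sum_{i=1,2}\frac{A_iM_iM_i^\top A_i}{\lambda_i}.$$

Hence $ACA\preceq A_1C_1A_1+A_2C_2A_2\preceq A$, which proves (18). At the root $\lambda=1$, so $C$ is the error covariance.

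**Rounding.** Write $\|x\|_A^2=x^\top Ax$. For $A=A_1+A_2$ and any vectors $x_1,x_2$,

$$\|A^{-1}(A_1x_1+A_2x_2)\|_A^2\le\|x_1\|_{A_1}^2+\|x_2\|_{A_2}^2. \tag{19}$$

A reduction does not increase this norm. There are fewer than $2K$ reductions, and always $A\preceq(1+n\gamma)I$.

In each reduction, round $t$ to Euclidean accuracy $\varepsilon/(16K\sqrt{1+n\gamma})$. By (19), the accumulated rounding error $x$ at the root has $\|x\|_A\le\varepsilon/8$. That is, $xx^\top\preceq(\varepsilon/8)^2A^{-1}$. By Minkowski's inequality, the second moment of $\hat\theta-\theta$ is at most $(1+\varepsilon/8)^2A^{-1}=\hat\Sigma$. By (17), $\hat\Sigma\preceq(1+\varepsilon)\ddot\Sigma^{-1}$.

**Size.** The counts within a message are distinct powers of two, so a message has at most $1+\log_2K$ pieces. Each piece has $\mathcal O(m/\delta^2)$ segment names, as many rounded values $w_s\|\phi_s\|^2\le n\gamma$, and $m$ rounded coordinates. By (19), $\|t\|\le\sqrt K(\|\mathbf z\|+1)$. These bounds give the stated length. ∎

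## References

Agarwal, P. K., Cormode, G., Huang, Z., Phillips, J. M., Wei, Z., and Yi, K. (2013). Mergeable summaries. *ACM Trans. Database Syst.*

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. In *Proc. NIPS*. arXiv:1506.01900.

Balle, B., Bell, J., Gascón, A., and Nissim, K. (2019). The privacy blanket of the shuffle model. In *Proc. CRYPTO*.

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.

Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*

Bentley, J. L. and Saxe, J. B. (1980). Decomposable searching problems I. *J. Algorithms*.

Calandriello, D., Lazaric, A., and Valko, M. (2017). Distributed adaptive sampling for kernel matrix approximation. In *Proc. AISTATS*.

Chen, J., Low, K. H., Tan, C. K.-Y., Oran, A., Jaillet, P., Dolan, J., and Sukhatme, G. (2012). Decentralized data fusion and active sensing with mobile sensors for modeling and predicting spatiotemporal traffic phenomena. In *Proc. UAI*.

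Chu, C.-T., Kim, S. K., Lin, Y.-A., Yu, Y., Bradski, G., Ng, A. Y., and Olukotun, K. (2007). Map-Reduce for machine learning on multicore. In *Proc. NIPS*.

Darmois, G. (1935). Sur les lois de probabilité à estimation exhaustive. *C. R. Acad. Sci. Paris*.

Denny, J. L. (1972). Sufficient statistics and discrete exponential families. *Ann. Math. Statist.*

Duchi, J. C., Jordan, M. I., Wainwright, M. J., and Zhang, Y. (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.

Feldman, J., Muthukrishnan, S., Sidiropoulos, A., Stein, C., and Svitkina, Z. (2010). On distributing symmetric streaming computations. *ACM Trans. Algorithms*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*.

Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*

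Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica*.

Hayashi, M. and Tan, V. Y. F. (2018). Minimum rates of approximate sufficient statistics. *IEEE Trans. Inf. Theory*.

Hipp, C. (1974). Sufficient statistics and exponential families. *Ann. Statist.*

Hosseini, K., Lovett, S., and Yaroslavtsev, G. (2019). Optimality of linear sketching under modular updates. In *Proc. CCC*.

Huggins, J., Adams, R. P., and Broderick, T. (2017). PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In *Proc. NIPS*.

Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Trans. Amer. Math. Soc.*

Li, Y., Nguyen, H. L., and Woodruff, D. P. (2014). Turnstile streaming algorithms might as well be linear sketches. In *Proc. STOC*.

Pettie, S., Wang, D., and Yin, L. (2021). Non-mergeable sketching for cardinality estimation. In *Proc. ICALP*.

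Pitman, E. J. G. (1936). Sufficient statistics and intrinsic accuracy. *Proc. Cambridge Philos. Soc.*

Scott, S. L., Blocker, A. W., Bonassi, F. V., Chipman, H. A., George, E. I., and McCulloch, R. E. (2016). Bayes and big data: The consensus Monte Carlo algorithm. *Int. J. Manag. Sci. Eng. Manag.*

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

Vempala, S. S., Wang, R., and Woodruff, D. P. (2020). The communication complexity of optimization. In *Proc. SODA*. arXiv:1906.05832.
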